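# Universal Limits on Certifying Incoherence and Restricted Isometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for demixing sparse signals from linear or nonlinear observations rest on two hypotheses: the component bases are incoherent, and the measured dictionary is well conditioned on sparse vectors. Random matrices satisfy both at nearly linear sparsity. The standard way to verify them for a given matrix stops at the square root of the dimension. We ask whether some matrix, however carefully designed, admits a short certificate at nearly linear sparsity.

For sum-of-squares certificates and polynomially many columns, the answer is no. For **every** $m\times N$ matrix, a degree-$2k$ certificate of restricted isometry of order $s$ forces
$$s\le (k\log m)^{O(1)}\max\{m^{6/7},\ m(m/N)^{1/6}\}.$$
For **every** pair of orthonormal bases of $\mathbb R^n$ with mutual coherence $\gamma$, such a certificate cannot bound the incoherence away from one once $s\ge (k\log n)^{O(1)}\gamma^{1/3}n$. Both results are unconditional and hold up to polynomial degree. The second also applies to the Paley frame.

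Both follow from a deterministic lifting theorem. Up to a small error, any well-conditioned covariance matrix that is entrywise close to the identity is the second moment of a high-degree pseudo-distribution on sparse vectors.

## 1 Introduction

### 1.1 Setup

Soltani and Hegde [1] study the recovery of sparse vectors $w,z\in\mathbb R^n$ from observations
$$y_i=g(\langle a_i,\Phi w+\Psi z\rangle)+e_i,\qquad i=1,\dots,m,$$
where $\Phi,\Psi$ are orthonormal bases and $g$ is a link function. Write $\Gamma=[\Phi\ \Psi]$ and $t=[w;z]$, and let $A$ have rows $a_i$.

Their first algorithm, OneShot, has an error term proportional to the incoherence
$$\varepsilon=\max\{|\langle\Phi u,\Psi v\rangle| : u,v\text{ are $s$-sparse unit vectors}\}.$$
Their second algorithm, DHT, requires $A\Gamma$ to be well conditioned on sparse vectors. A random $A$ achieves this with $m=O(s\log(n/s))$ rows when the bases are incoherent enough.

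A user who holds particular matrices would like to check these hypotheses. In [1], incoherence is checked through the bound $\varepsilon\le s\gamma$, where $\gamma$ is the mutual coherence. Since $\gamma\ge n^{-1/2}$, this works only for $s\lesssim\sqrt n$, the familiar *square-root bottleneck*.

One might hope to escape it by using a stronger test and designing the matrix to pass that test. Hardness results for worst-case or random matrices leave this possibility open, because the designer needs only one certifiable matrix. We examine it for the sum-of-squares (SoS) hierarchy, in which the search for a degree-$2k$ certificate is a semidefinite program of size $N^{O(k)}$.

### 1.2 Our Contributions

1. **Arbitrary matrices.** If $N\ge m^{13/7}$ and $s\ge m^{6/7+\delta}$, every certificate of restricted isometry, for every $m\times N$ matrix, has degree $m^{\Omega(\delta)}$. A polynomial gap remains whenever $N\ge m^{1+c}$. Hence, in the compressive regime, the hypothesis of DHT cannot be certified at its stated sample complexity for any choice of $A,\Phi,\Psi$.

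2. **Pairs of bases.** If $s\ge\gamma^{1/3}n^{1+\delta}$, certifying that $\varepsilon$ is bounded away from one requires degree $n^{\Omega(\delta)}$. For mutually unbiased bases this applies from $s=n^{5/6+\delta}$ onward. Thus small coherence, which supplies certificates at low sparsity, prevents them at high sparsity.

3. **A deterministic lifting theorem.** We extend a covariance matrix to a pseudo-distribution of polynomial degree. The only assumptions concern its extreme eigenvalues and its entrywise distance from the identity.

*Table 1. Limits on certification.*

| Result | Matrices | Methods excluded | Sparsity |
|---|---|---|---|
| [6] | all, with $N\ge2m$ | basic convex tests for $\ell_1$ recovery | $s\gg\sqrt m$ |
| [9] | random | polynomial time, assuming planted clique hardness | $s\ge m^{1/2+\delta}$ |
| [10] | random | low-degree polynomial tests | $s\gg\sqrt m$ |
| Theorem 4.1 | all, with $N\ge m^{13/7}$ | SoS of degree $m^{\Omega(\delta)}$ | $s\ge m^{6/7+\delta}$ |
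| Theorem 4.3 | all pairs of bases | SoS of degree $n^{\Omega(\delta)}$ | $s\ge\gamma^{1/3}n^{1+\delta}$ |

These results limit a proof system. They do not rule out explicit matrices whose correctness is proved by other means, and we do not claim that the exponents are optimal.

### 1.3 Techniques

Following Barak et al. [12], we define pseudo-moments as sums over graphs and factor the moment matrix along minimum vertex separators. That method normally relies on random matrix estimates and on a long analysis of "intersection terms". Two changes remove both.

First, we replace the sparse vector by a system of signed particles, several of which may occupy one coordinate. The graph sums then have no distinctness constraints. The factorization becomes exact apart from truncation, and a short interpolation argument later returns us to sparse vectors.

Second, we retain only simple graphs that satisfy a connectivity condition. This class is compatible with the factorization. For every graph in it, a deterministic norm bound gains one small matrix entry for every three surplus edges. This ratio produces the exponent $1/3$.

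To treat all matrices, we show that a wide restricted isometry contains, after a projection, a submatrix of small coherence.

### 1.4 Organization

Section 2 discusses earlier work, and Section 3 gives definitions and standard facts. Section 4 states the results. Section 5 contains the proofs, and Section 6 concludes.

## 2 Applications and Related Work

Bandeira, Lewis and Mixon [2] showed that random pairs of bases allow stable demixing at linear sparsity, whereas the identity and Fourier bases do not. Explicit restricted isometries beyond the square-root bottleneck were first obtained by Bourgain et al. [3]. Kümmerle and Mixon [4] recently reached order $m^{2/3-o(1)}$. The Paley frame is conjectured to have nearly linear order [5]. Our results show that this conjecture has no low-degree SoS proof.

Juditsky and Nemirovski [6] and d'Aspremont and El Ghaoui [7] introduced verifiable conditions for sparse recovery, and [6] established square-root limits for such tests. Certifying restricted isometry is NP-hard in the worst case [8], and there is strong evidence of hardness for random matrices [9, 10]. Gamarnik [11] related explicit constructions to Ramsey graphs when $m$ is polylogarithmic in $N$. We know of no earlier lower bound for high-degree SoS certificates of restricted isometry that covers every matrix.

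For random inputs, SoS lower bounds are known for planted clique [12], sparse principal components [13, 14] and the Sherrington–Kirkpatrick model [15]. The closest deterministic results are the degree-four lifting theorem of Mohanty, Raghavendra and Xu [16], Kunisky's extensions of high-rank pseudo-moments on the hypercube [17], and the degree-four bound of Kunisky and Yu for Paley graphs [18].

The separator factorization is due to [12] and is developed further in [14]. Bounding a graph sum by writing it as a product of operators is an idea of Mingo and Speicher [19]. Our count of the small factors in that product parallels a greedy bound for the zero forcing number [20]. Repairing small errors by mixing with a true distribution is also a known device; see [21].

## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_*$ for the nuclear norm.

A sparse unit vector is described by variables $t_1,\dots,t_N$ and support indicators $\zeta_1,\dots,\zeta_N$. Let $\mathcal I$ be the ideal generated by
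$$\zeta_i^2-\zeta_i,\qquad \zeta_it_i-t_i,\qquad \|t\|^2-1.$$

**Definition 3.1 (Certificate).** A *degree-$2k$ certificate of $f\ge0$ at sparsity $s$* is an identity
$$f=\sigma_0+\Big(s-\sum_i\zeta_i\Big)\sigma_1+h,$$
where $h\in\mathcal I$, and $\sigma_0,\sigma_1$ are sums of squares of polynomials of degree at most $k$.

Such an identity proves $f\ge0$ on all $s$-sparse unit vectors. For example, the coherence bound has a degree-four certificate built from the squares $(\zeta_jt_i\pm\zeta_it_j)^2$.

**Definition 3.2 (Pseudo-expectation).** A *degree-$2k$ pseudo-expectation at sparsity $s$* is a linear functional $\tilde{\mathbb E}$ on $\mathbb R[t,\zeta]$ that vanishes on $\mathcal I$, has $\tilde{\mathbb E}1=1$, and satisfies
$$\tilde{\mathbb E}[P^2]\ge0,\qquad \tilde{\mathbb E}\Big[\Big(s-\sum_i\zeta_i\Big)P^2\Big]\ge0\qquad(\deg P\le k).$$

If $\tilde{\mathbb E}f<0$ for such a functional, then $f\ge0$ has no degree-$2k$ certificate.

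We use Menger's theorem and three other standard facts. A *separator* of vertex sets $U,W$ is a set meeting every $U$–$W$ path. It may contain vertices of $U$ or $W$.

**Fact 3.3** ([22]; see also [12]). Among the minimum separators $S$ of $U,W$ in a graph $G$, there is a unique *leftmost* one. The set of vertices reachable from $U$ in $G-S$ for this separator is contained in the corresponding set for every other minimum separator. The *rightmost* minimum separator is defined symmetrically.

**Fact 3.4** ([23]). Let $\mathsf{st}$ be an edge of a 2-connected graph. Its vertices can be ordered with $\mathsf s$ first and $\mathsf t$ last so that every other vertex has both an earlier and a later neighbor.

**Fact 3.5** ([24]). Let $X_i$ be independent positive semidefinite $d\times d$ matrices with $\|X_i\|\le b$ and $\|\sum_i\mathbb EX_i\|\le M$. Then $\mathbb P(\|\sum_iX_i\|\ge6M)\le d\,2^{-6M/b}$.

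## 4 Theoretical Results

Throughout, $k_0$ is a sufficiently large absolute constant, and $k,s,\Lambda$ are positive integers. The powers of $k$ and $\Lambda$ have not been optimized.

### 4.1 When the matrix is arbitrary

Already a weak form of the upper restricted isometry inequality cannot be certified.

**Theorem 4.1.** Let $D\in\mathbb R^{m\times N}$ satisfy $\|D\|_F^2=N$. Let $s\le N$ and $k\ge\max\{k_0,\log_2m\}$. If $\|Dt\|^2\le k$ has a degree-$2k$ certificate at sparsity $s$, then
$$s\le k^{1550}\max\{m^{6/7},\ m(m/N)^{1/6}\}.$$

The loss minimized by DHT has Hessian $H=g'(0)\,\Gamma^TA^TA\Gamma/m$ at the origin. Its analysis in [1] assumes that the restricted smoothness and convexity constants have bounded ratio.

**Corollary 4.2 (Certifiable sample complexity).** Let $A,\Phi,\Psi$ be arbitrary, let $g'(0)>0$ and $s\le2n$, and let $k\ge\max\{k_0,\log_2m\}$. Suppose that $t^THt\ge\lambda>0$ on $s$-sparse unit vectors. If $t^THt\le k\lambda$ has a degree-$2k$ certificate at sparsity $s$, then
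$$m\ge k^{-1810}\,s\,\min\{s^{1/6},\ (n/s)^{1/7}\}.$$

*Proof.* The average diagonal entry $\bar\lambda$ of $H$ is at least $\lambda$. Apply Theorem 4.1 to the multiple $D$ of $A\Gamma$ with $D^TD=H/\bar\lambda$, and solve for $m$. ∎

### 4.2 When the dictionary is a pair of bases

Theorem 4.1 is uninformative when $N=O(m)$. The next result covers redundancy two in terms of the coherence.

**Theorem 4.3.** Let $\Gamma\in\mathbb R^{n\times2n}$ have unit columns, mutual coherence $\gamma$, and $\Gamma\Gamma^T=2I$. Let $k\ge\max\{k_0,\log 2n\}$ and
$$2k^{220}\gamma^{1/3}n\le s\le2n.$$
Then some degree-$2k$ pseudo-expectation at sparsity $s$ satisfies $\tilde{\mathbb E}\|\Gamma t\|^2\le3/k$.

For $\Gamma=[\Phi\ \Psi]$ and unit $t$, we have $\|\Gamma t\|^2=1+2\langle\Phi w,\Psi z\rangle$. So the incoherence inequality $-2\langle\Phi w,\Psi z\rangle\le\varepsilon$ has no degree-$2k$ certificate for any $\varepsilon<1-3/k$. In contrast, random bases have $\varepsilon=O(\sqrt{s\log n/n})$ [2].

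The real Paley frame satisfies the hypotheses with $\gamma=(2n-1)^{-1/2}$. Any certificate of its restricted isometry at order $n^{5/6+\delta}$ therefore has degree $n^{\Omega(\delta)}$.

### 4.3 The lifting theorem

**Theorem 4.4.** Let $\Lambda\ge\max\{k_0,k,\log N\}$ and $\mu\ge1/N$. Let $Z$ be a symmetric $N\times N$ matrix with
$$\Lambda^{-1}I\preceq I+Z\preceq\Lambda I,\qquad \max_{i,j}|Z_{ij}|\le\mu.$$
If $\Lambda^{220}\mu^{1/3}N\le s\le N$, there is a degree-$2k$ pseudo-expectation at sparsity $s$ with
$$\Big\|\tilde{\mathbb E}[tt^T]-\frac{I+Z}{N}\Big\|_*\le\frac1\Lambda.$$

## 5 Proofs

Sections 5.1–5.4 prove Theorem 4.4. Set
$$p=\Lambda^{210}\mu^{1/3},\qquad K=\Lambda^7,\qquad T=K^2.$$
The hypotheses give $p\le\Lambda^{-10}$, $pN\ge\Lambda^{210}$ and $N\le e^\Lambda$. We use freely that $\Lambda$ is large.

The set of *labels* is $\Omega=[N]\times\{\pm1\}$. Define a matrix on labels by
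$$Y_{(i,\sigma),(j,\tau)}=\sigma\tau Z_{ij}/2.$$
Its eigenvalues are those of $Z$ together with zeros. Thus $\|Y\|\le\Lambda$ and $I+Y\succeq\Lambda^{-1}I$, and all entries of $Y$ have magnitude at most $\mu$.

### 5.1 Diagrams and their norms

A *diagram* is a finite simple graph $G$ with two ordered lists $U,W$ of vertices. Neither list has repetitions, but the two may overlap. Listed vertices are *terminals*, and the others are *inner*. Isomorphisms preserve both lists entry by entry, and sums over diagrams run over isomorphism classes. We write $v(G)$ and $e(G)$ for the numbers of vertices and edges.

A diagram is *admissible* if every inner vertex has degree at least three, is connected to a terminal, and remains connected to a terminal after any one other vertex is deleted.

For tuples $\mathbf a,\mathbf b$ of labels, put
$$M_G[\mathbf a,\mathbf b]=\sum_{\phi:\ \phi(U)=\mathbf a,\ \phi(W)=\mathbf b}\ \prod_{uv\in E(G)}Y_{\phi(u)\phi(v)},\qquad \operatorname{wt}(G)=\frac{p^{v(G)-e(G)}}{|\operatorname{Aut}G|}M_G.$$
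Here $\phi$ ranges over all maps from the vertices to $\Omega$, injective or not. Flipping the sign of a label shows that $M_G=0$ if an inner vertex has odd degree. We call $G$ *even* if all inner degrees are even. In an even admissible diagram they are at least four.

A diagram is *linked of order $r$* if $|U|=|W|=r$ and there are $r$ vertex-disjoint $U$–$W$ paths. Each of these paths contains exactly one vertex of each list. The *excess* is
$$X(G)=e(G)-v(G)+r.$$

**Lemma 5.1.** Every even, admissible, linked diagram satisfies $\|M_G\|\le\Lambda^{e(G)}\mu^{X(G)/3}$.

*Proof.* We induct on $e(G)$. The claim is clear if there are no edges. Put $U_0=U\setminus W$.

*First reduction.* Suppose $u\in U_0$ has only one neighbor $u'$. Then $u'$ follows $u$ on its linking path, so $u'\notin U$. Delete $u$ and replace it by $u'$ in $U$. The resulting diagram $G'$ satisfies the hypotheses and has the same excess, and $M_G=(Y\otimes I)M_{G'}$. Induction applies. Vertices of degree one in $W\setminus U$ are handled symmetrically.

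*Second reduction.* Suppose a component $C$ of $G-U_0$ misses $W$. Then $C$ consists of inner vertices, $U_0\ne\emptyset$, and the linking paths avoid $C$. Let $G_1$ have vertex set $C\cup U$, the edges that meet $C$, and both lists equal to $U$. Let $G_2=G-C$. Both satisfy the hypotheses and have fewer edges than $G$. Also $M_G=M_{G_1}M_{G_2}$, and edge counts and excesses add. Induction applies again.

*An ordering.* Suppose neither reduction is possible. Merge $U_0$ into one vertex $\mathsf s$, which is a new vertex if $U_0$ is empty, and join $\mathsf s$ to $U\cap W$. Add a vertex $\mathsf t$ joined to $\mathsf s$ and to $W$. This graph is 2-connected:

- After deleting $\mathsf s$, every component of $G-U_0$ still meets $W$.
- After deleting $\mathsf t$, every vertex reaches a terminal, and every terminal reaches $U$.
- After deleting any other vertex, admissibility applies.

By Fact 3.4, the vertices of $G$ have an ordering that starts with $U_0$ and has two properties. Every vertex outside $U$ has an earlier neighbor. Every vertex outside $W$ has a later neighbor outside $U_0$; for a vertex of $U_0$, take its successor on the linking path.

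Say that $u\notin W$ *expires* at its last neighbor. Let $c(y)$ be the number of vertices that expire at $y$. Then $c(y)=0$ on $U_0$, and $\sum_yc(y)=q$, where $q=v(G)-r$.

*A product of operators.* Sweep through the ordering, keeping one tensor factor $\mathbb R^\Omega$ for each live vertex. Initially the live vertices are those of $U$. At $y$, do the following.

1. If $c(y)\ge1$, sum out the expiring vertices against their edges to $y$, creating the factor for $y$ if $y\notin U$. This operator is a submatrix of $Y^{\otimes c(y)}$ or of $Y^{\otimes c(y)}\otimes I$. Its norm is at most $\Lambda^{c(y)}$.
2. If $c(y)=0$ and $y\notin U$, create the factor for $y$ using one edge from an earlier neighbor, which stays live. This operator is a submatrix of $I\otimes Y$, of norm at most $\Lambda$.
3. Each remaining edge from $y$ to an earlier vertex now has both ends live. It acts as a diagonal operator of norm at most $\mu$.

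At the end the live vertices are those of $W$, and the product of these operators is $M_G$. Let $\beta$ count the vertices $y\notin U$ with $c(y)\ge1$. Steps 1 and 2 use $q+(q-\beta)$ edges, so step 3 uses $e(G)-2q+\beta$.

*The count.* Put
$$\Delta(y)=\deg y-2\cdot1_{y\notin U}-2\cdot1_{y\notin W}.$$
This is nonnegative because the first reduction is unavailable, and $\sum_y\Delta(y)=2e(G)-4q$.

An inner vertex has a later neighbor, so it satisfies $c(y)\le\Delta(y)+3$. On $W\setminus U$ we have $c(y)\le\Delta(y)+2$, and on $U$ we have $c(y)\le\Delta(y)$. Summing over the vertices with $c(y)\ge1$ gives $q\le2e(G)-4q+3\beta$. Equivalently,
$$3\big(e(G)-2q+\beta\big)\ge e(G)-q=X(G).$$
So step 3 uses at least $X(G)/3$ edges. ∎

Call a component of a linked diagram *plain* if it is a single vertex, or a single edge from $U\setminus W$ to $W\setminus U$. Plain components have excess zero.

**Lemma 5.2.**

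(a) A nonempty even, admissible, linked diagram of order $r$ with no plain component has $X\ge1$, $r\le2X$, $v\le5X$ and $e\le4X$. There are at most $(6X)^{13X}$ such diagrams of excess $X$.

(b) Fix two lists, including their overlap, with $l\le2K$ terminals in total. For $e\le7T$ and all $\mathbf a,\mathbf b$,
$$\sum_{G\text{ admissible},\ e(G)=e}|\operatorname{wt}(G)[\mathbf a,\mathbf b]|\le p^l10^{-e}.$$

*Proof.* (a) By additivity it suffices to prove the inequalities for a connected diagram. Let it have $i$ inner vertices, and put $r'=|U\setminus W|$. Connectivity gives $X\ge r-1$. Counting degrees gives $e\ge2i+r'$, so $X=e-i-r'\ge i$. If $X=0$, then $r=1$ and $i=0$, and the diagram is plain. Otherwise $r\le2X$, $v\le i+2r\le5X$, and $e=X+i+r'\le4X$. Specifying $v$, the two lists and the edges gives at most $5X(5X+1)^{4X}(5X)^{8X}\le(6X)^{13X}$ possibilities.

(b) Only even diagrams contribute, and these have $i\le e/2$ inner vertices. Replace both lists by the full terminal set. The diagram is then linked, with excess $X=e-i\ge e/2$. By Lemma 5.1, each entry of its weight has magnitude at most
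$$p^{l-X}\Lambda^e\mu^{X/3}\le p^l\Lambda^{-104e}.$$
It has at most $6T$ vertices, so there are at most $(6T)^{2e}$ such diagrams. Finally, $(6T)^2\Lambda^{-104}\le1/10$. ∎

### 5.2 Factorization along separators

A diagram with lists $U,S$ is a *left diagram* if:

- $S$ is the only separator of $U,S$ of size at most $|S|$;
- no edge has both ends in $S$;
- every vertex outside $S$ is reachable from $U$ by a path avoiding $S$.

A *right diagram* is a left diagram with its lists exchanged.

**Lemma 5.3.** Gluing is a bijection between the following two classes:

- triples consisting of an admissible left diagram with lists $U,S$, an admissible linked diagram with lists $S,S'$, and an admissible right diagram with lists $S',W$;
- admissible diagrams with lists $U,W$, together with orderings of their leftmost and rightmost minimum separators $S,S'$.

*Proof.* We first ignore admissibility. Given $G$, let $R$ be the set reachable from $U$ in $G-S$, and let $R'$ be the set reachable from $W$ in $G-S'$. By Fact 3.3, these sets are disjoint and nonadjacent, and they avoid every minimum separator.

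The left piece has vertices $R\cup S$ and the edges meeting $R$. The right piece is defined symmetrically. The middle piece is $G-(R\cup R')$, which is linked by Menger's theorem. A separator of $U,S$ in the left piece also separates $U,W$ in $G$. If its size is at most $|S|$, it therefore avoids $R$ and equals $S$. So the left piece is a left diagram, and likewise on the right.

Conversely, glue a triple with $|S|=r$. Menger's theorem gives $r$ disjoint paths across each piece. Their concatenations show that $S$ and $S'$ are minimum separators. By Fact 3.3, the leftmost minimum separator lies in the left piece and separates $U$ from $S$ there. Hence it equals $S$. The same holds for $S'$, and the two constructions are inverse.

Suppose $G$ is admissible. An inner vertex of a piece is inner in $G$ and has all its edges in that piece. A path from it to $U\cup W$ meets a terminal of the piece before leaving the piece. So all three pieces are admissible.

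Now suppose the pieces are admissible. A vertex $y\in S\setminus(U\cup W)$ has at least two neighbors in the left piece. Otherwise, deleting it from $S$ or replacing it by its only neighbor would give another separator. Its path toward $W$ supplies a third edge. The same argument applies to $S'$, so the degree condition holds.

For connectivity, delete at most one vertex. Each surviving inner vertex belongs to, or can still reach, $U\cup W\cup S\cup S'$. A surviving vertex of $S\cup S'$ lies on a $U$–$W$ path, and one deletion cannot block that path in both directions. ∎

### 5.3 Pseudo-moments of particle counts

A *configuration* is a vector $\nu\in\mathbb Z_{\ge0}^\Omega$ of particle counts, with total $|\nu|$. For $\mathbf a\in\Omega^l$, let $\nu^{[\mathbf a]}$ count the ordered tuples of distinct particles whose labels are $\mathbf a$. If $\mathbf a$ has multiplicity vector $\alpha$, this is the polynomial $\alpha!\binom\nu\alpha$.

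For $l\le2K$, define
$$\rho(\mathbf a)=\sum_G\operatorname{wt}(G)[\mathbf a,\emptyset],$$
summing over admissible diagrams with $|U|=l$, $W=\emptyset$ and at most $T$ edges. This is symmetric in $\mathbf a$, so we also write it as $\rho(\alpha)$. We have $\rho(\emptyset)=1$, and Lemma 5.2(b) gives $|\rho(\alpha)|\le2p^{|\alpha|}$.

Every function of configurations has a unique Newton expansion
$$f(\nu)=\sum_\alpha\hat f(\alpha)\binom\nu\alpha,\qquad \hat f(\alpha)=\sum_{\nu\le\alpha}(-1)^{|\alpha-\nu|}\binom\alpha\nu f(\nu).$$
Define the linear functional
$$\mathcal Ef=\sum_{|\alpha|\le2K}\frac{\hat f(\alpha)\rho(\alpha)}{\alpha!}.$$
Then $\mathcal E1=1$, $\mathcal E\nu^{[\mathbf a]}=\rho(\mathbf a)$, and
$$|\mathcal Ef|\le2\sum_\alpha|\hat f(\alpha)|\frac{p^{|\alpha|}}{\alpha!}.\tag{5.1}$$

**Lemma 5.4.** There is a positive semidefinite matrix $\mathbf M$, indexed by tuples of length at most $K$, such that
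$$\big|\mathcal E[\nu^{[\mathbf a]}\nu^{[\mathbf b]}]-\mathbf M[\mathbf a,\mathbf b]\big|\le2^{-T}.$$
Moreover, the variables $\ell_i=\nu_{(i,+)}-\nu_{(i,-)}$ satisfy
$$\|\mathcal E[\ell\ell^T]-2p(I+Z)\|\le5\Lambda^{-7}p.\tag{5.2}$$

*Proof.* Classify pairs of particle tuples by the particles they share. This gives
$$\mathcal E[\nu^{[\mathbf a]}\nu^{[\mathbf b]}]=\sum_{G\text{ admissible},\ e(G)\le T}\operatorname{wt}(G)[\mathbf a,\mathbf b],\tag{5.3}$$
where all overlaps between the two lists are allowed.

Let $L_r$ be the sum of the weights of admissible left diagrams with $|U|\le K$, $|S|=r$ and at most $T$ edges. Its rows are indexed by tuples of length at most $K$, and each row is a symmetric $r$-tensor. Let $Q_r$ be the sum of the weights of admissible linked diagrams of order $r$ and excess at most $T$. This matrix is symmetric. Put
$$\mathbf M=\sum_{r=0}^K(r!\,p^r)^{-2}L_rQ_rL_r^T.$$

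*Comparison with (5.3).* Labels are unrestricted, so the matrix of a glued diagram is exactly the product of the matrices of its pieces. The factor $p^{-2r}$ corrects the double counting of separator vertices.

The group $\operatorname{Aut}G$ acts on the $r!^2$ orderings of the two separators. Its orbits correspond to the triples of Lemma 5.3, and each stabilizer is the product of the automorphism groups of the pieces. Thus every glued diagram enters $\mathbf M$ with exactly its weight.

All diagrams in (5.3) occur, since excess is at most the number of edges. By Lemma 5.2(a), every even diagram that occurs has at most $2T+4T+K\le7T$ edges. There are at most $(K+1)^K\le2^T$ overlap patterns. By Lemma 5.2(b), the additional diagrams contribute at most $2^T\sum_{e>T}10^{-e}\le2^{-T}$ to each entry.

*Positivity.* It suffices to show that $\langle f,Q_rf\rangle\ge0$ for symmetric tensors $f$. A plain vertex has weight $pI$, and a plain edge has weight $pY$. Diagrams with only plain components therefore contribute
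$$F=r!\,p^r\langle f,(I+Y)^{\otimes r}f\rangle\ge0.$$

Group the other diagrams by the union $G'$ of their non-plain components, and let $G'$ have order $j$ and excess $X$. The group contributes
$$\binom rj^2(r-j)!\,p^{r-j}\big\langle f,\big(\operatorname{wt}(G')\otimes(I+Y)^{\otimes(r-j)}\big)f\big\rangle.$$
Since $I+Y\succeq\Lambda^{-1}I$, its magnitude is at most $(K\Lambda)^jp^{-X}\|M_{G'}\|F$. By Lemmas 5.1 and 5.2(a), all the groups together contribute at most
$$F\sum_{X=1}^T\Big[(6T)^{13}(K\Lambda)^2\Lambda^4\Lambda^{-210}\Big]^X\le2\Lambda^{-7}F$$
in magnitude. Hence $\mathbf M\succeq0$.

*Second moments.* The same sum gives $\|Q_1-p(I+Y)\|\le2\Lambda^{-7}p$. An admissible left diagram with $|U|=1$ consists of one vertex. Thus $\mathbf M[a,b]=p^2+Q_1[a,b]$ for single labels. Taking the signed differences that define $\ell$ removes the term $p^2$ and yields (5.2). ∎

Call a function *tame* if it depends on at most $K$ counts and satisfies $|f(\nu)|\le2^{|\nu|}$.

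**Lemma 5.5.** There is a positive semidefinite bilinear form $\langle\cdot,\cdot\rangle_0$ on functions of configurations such that $|\mathcal E[ff']-\langle f,f'\rangle_0|\le2^{-K}$ for all tame $f,f'$.

*Proof.* Let $f_K$ be the Newton expansion of $f$ truncated at degree $K$. Expand $f_K$ and $f'_K$ in the polynomials $\nu^{[\mathbf a]}$, using one tuple for each multiplicity vector. Define $\langle f,f'\rangle_0$ by applying $\mathbf M$ to the two coefficient vectors.

For tame $f$ we have $|\hat f(\alpha)|\le3^{|\alpha|}$, and $\hat f(\alpha)=0$ unless $\alpha$ is supported on the labels on which $f$ depends. The coefficient vector therefore has $\ell_1$ norm at most $e^{3K}$. By Lemma 5.4,
$$|\mathcal E[f_Kf'_K]-\langle f,f'\rangle_0|\le e^{6K}2^{-T}.$$

Also $|f_K(\nu)|\le4^{|\nu|}$, and $f_K(\nu)=f(\nu)$ when $|\nu|\le K$. So $h=ff'-f_Kf'_K$ depends on at most $2K$ counts, has $\hat h(\alpha)=0$ for $|\alpha|\le K$, and satisfies $|\hat h(\alpha)|\le2\cdot17^{|\alpha|}$. By (5.1),
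$$|\mathcal Eh|\le4\sum_{l>K}\frac{(34Kp)^l}{l!}\le4\sum_{l>K}(100p)^l.$$
The two errors sum to at most $2^{-K}$. ∎

### 5.4 From particles to sparse unit vectors

*Proof of Theorem 4.4.* Define
$$\xi_i=1_{\nu_{(i,+)}\ge1}-1_{\nu_{(i,-)}\ge1},\qquad s'=2pN(1+\Lambda^{-2}),\qquad \omega=\frac1{s'}\sum_{i<N}\xi_i^2.$$
Note that $s'+1\le s$. Through $\xi$, the functional $\mathcal E$ acts on functions on $\{0,\pm1\}^N$.

These functions have a basis of monomials $\prod_{i\in J}\xi_i^{e_i}$ with $e_i\in\{1,2\}$. Let $\mathcal P_j$ be the span of those with $|J|\le j$. Let $\|P\|_1$ be the sum of the absolute values of the coefficients of $P$; this norm is submultiplicative. Monomials with $|J|\le K/2$ are tame, so Lemma 5.5 gives
$$\mathcal E[P^2]\ge-2^{-K}\|P\|_1^2\qquad(P\in\mathcal P_{K/2}).\tag{5.4}$$

*The sparsity constraint.* The Newton coefficients of $\xi_i$ and $\xi_i^2$ vanish at $\alpha=0$. They are bounded by $1$ when $|\alpha|=1$, and by $2^{|\alpha|}$ in general. By (5.1), a monomial involving $j$ coordinates therefore has $|\mathcal E(\cdot)|\le2\bar p^{\,j}$, where $\bar p=2p+9p^2$.

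Choose $R=2^q$ between $\Lambda^5$ and $2\Lambda^5$. For any monomial $P$, expanding $\omega^R$ gives
$$|\mathcal E[\omega^RP]|\le\frac{2}{(s')^{R}}\sum_{i_1,\dots,i_R}\bar p^{\,|\{i_1,\dots,i_R\}|}\le2\Big(\frac{\bar pN+R}{s'}\Big)^R\le2e^{-\Lambda^3/2}.$$
The last step uses that the ratio is at most $1-\Lambda^{-2}/2$.

Iterating $1-\omega=\frac12(1-\omega)^2+\frac12(1-\omega^2)$ gives
$$1-\omega=\sum_{j=0}^{q-1}2^{-j-1}(1-\omega^{2^j})^2+\frac{1-\omega^R}{R}.$$
Since $\|\omega\|_1\le N$ and $k+R\le K/2$, inequality (5.4) now shows that, for $P\in\mathcal P_k$,
$$\mathcal E[(1-\omega)P^2]\ge-\big(4N^R2^{-K}+2e^{-\Lambda^3/2}\big)\|P\|_1^2\ge-3e^{-\Lambda^3/2}\|P\|_1^2.\tag{5.5}$$

*Exact positivity.* Let $\mathcal U$ be the average over vectors in $\{0,\pm1\}^N$ with at most $k$ nonzero entries. The number of such vectors equals $\dim\mathcal P_k$ and is at most $(2N+1)^k$. By interpolation in each coordinate, every coefficient of $P\in\mathcal P_k$ is at most $2^k$ times the maximum of $|P|$ on these vectors. Hence
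$$\mathcal U[P^2]\ge4^{-k}(2N+1)^{-3k}\|P\|_1^2\ge e^{-4\Lambda^2}\|P\|_1^2.$$
Also $1-\omega\ge1/2$ on these vectors. By (5.4) and (5.5), the functional $\mathcal F=(1-\Lambda^{-3})\mathcal E+\Lambda^{-3}\mathcal U$ satisfies
$$\mathcal F[P^2]\ge0,\qquad\mathcal F[(1-\omega)P^2]\ge0\qquad(P\in\mathcal P_k).\tag{5.6}$$

*Exact normalization.* We use the last coordinate as a slack variable. In a polynomial $P(t,\zeta)$, substitute $t_i=\xi_i/\sqrt{s'}$ and $\zeta_i=\xi_i^2$ for $i<N$, and substitute $\zeta_N=1$. Then reduce using $t_N^2=1-\omega$. The result has the form $P_0+t_NP_1$. Define $\tilde{\mathbb E}P=\mathcal FP_0$.

The substitution is a ring homomorphism that kills the generators of $\mathcal I$, so $\tilde{\mathbb E}$ vanishes on $\mathcal I$. If $\deg P\le k$, then $P_0\in\mathcal P_k$ and $P_1\in\mathcal P_{k-1}$. By (5.6),
$$\tilde{\mathbb E}[P^2]=\mathcal F[P_0^2]+\mathcal F[(1-\omega)P_1^2]\ge0,$$
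$$\tilde{\mathbb E}[t_N^2P^2]=\mathcal F[(1-\omega)P_0^2]+\mathcal F[((1-\omega)P_1)^2]\ge0.$$
Under the substitution, $s-\sum_i\zeta_i$ equals $(s-1-s')+s't_N^2$. Thus $\tilde{\mathbb E}$ is a degree-$2k$ pseudo-expectation at sparsity $s$.

*The covariance.* Put $\delta_i=\xi_i-\ell_i$. The functions $\xi_i,\ell_i,\delta_i$ are tame. The function $\delta_i$ vanishes unless coordinate $i$ holds at least two particles, so (5.1) gives $|\mathcal E\delta_i^2|\le200p^2$. By Lemma 5.5 and (5.2),
$$\sum_i\langle\ell_i,\ell_i\rangle_0\le3pN,\qquad\sum_i\langle\delta_i,\delta_i\rangle_0\le201p^2N.$$
Apply $\|BC^T\|_*\le\|B\|_F\|C\|_F$ to the Gram matrices for this form. Since $N^22^{-K}$ is negligible, we obtain $\|\mathcal E[\xi\xi^T]-\mathcal E[\ell\ell^T]\|_*=O(p^{3/2}N)$.

Combining this with (5.2), with $\|I+Z\|_*\le2N$, and with $\|\mathcal U[\xi\xi^T]\|_*\le k$, we get
$$\Big\|\frac{\mathcal F[\xi\xi^T]}{s'}-\frac{I+Z}N\Big\|_*=O(\Lambda^{-2}).$$

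The matrix $\tilde{\mathbb E}[tt^T]$ is obtained from $\mathcal F[\xi\xi^T]/s'$ by zeroing the last row and column, and then choosing the last diagonal entry to make the trace one. Zeroing that row and column does not increase the nuclear norm of the difference above, and it changes $(I+Z)/N$ by at most $2\Lambda/N$. The new diagonal entry is $O(\Lambda^{-2})$, because $\operatorname{tr}(I+Z)/N=1+O(\mu)$. The total error is $O(\Lambda^{-2})$, which is at most $1/\Lambda$. ∎

### 5.5 Analysis of pairs of bases

*Proof of Theorem 4.3.* The matrix $B=\Gamma^T\Gamma-I$ has zero diagonal, entries bounded by $\gamma$, and $B^2=I$. In particular, $\gamma\ge(2n)^{-1/2}$. Apply Theorem 4.4 with $N=2n$, $\Lambda=k$, $\mu=\gamma$ and $Z=-(1-1/k)B$. Since $\|I+B\|\le2$,
$$\tilde{\mathbb E}\|\Gamma t\|^2\le\frac1N\operatorname{tr}\big((I+B)(I+Z)\big)+\frac2k=\frac3k.\qquad∎$$

### 5.6 Analysis of arbitrary matrices

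*Proof of Theorem 4.1.* Suppose that a certificate exists and that
$$s>k^{1550}\max\{m^{6/7},m(m/N)^{1/6}\}.\tag{5.7}$$
The certified inequality is true, so every submatrix of at most $s$ columns has squared norm at most $k$. In particular, the columns $d_i$ satisfy $\|d_i\|^2\le k$. Splitting the columns into groups of size at most $s$ gives $N/m\le\|D\|^2\le2kN/s$. Thus $s\le2km$, and (5.7) implies $m/N\le k^{-100}$.

*A spectral band.* The matrix $DD^T/N$ has trace one. Its eigenvalues below $1/(2m)$ sum to at most $1/2$, and the others lie in at most $2k$ dyadic intervals. So the eigenvalues in some interval $[1/m',2/m')$ sum to at least $1/(4k)$, where $s/(2k)\le m'\le2m$.

Let $b_i$ be the projection of $d_i$ onto the corresponding spectral subspace. This subspace has dimension at most $m'$, and
$$\sum_ib_ib_i^T\preceq\frac{2N}{m'}I,\qquad\sum_i\|b_i\|^2\ge\frac N{4k}.$$

*A submatrix of small coherence.* Put
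$$\mu=2k^4\max\{s^{-1/2},(m/N)^{1/2}\}.$$
Call distinct indices $i,j$ neighbors if $|\langle b_i,b_j\rangle|>\mu$. For $|J|\le s$ we have $\sum_{j\in J}\langle b_i,b_j\rangle^2\le k^2$. Since $s\mu^2>k^2$, each index has at most $k^2/\mu^2$ neighbors.

Let $n_0=k^6m'$. Form $J_0$ by keeping each index independently with probability $\pi=n_0/N\le1$. Let $J$ consist of the indices in $J_0$ that have no neighbor in $J_0$. Since $\pi k^2/\mu^2\le1/2$, the variable $V=\sum_{i\in J}\|b_i\|^2$ satisfies
$$\mathbb EV\ge\frac{n_0}{8k},\qquad \mathbb EV^2\le k^2\,\mathbb E|J_0|^2\le2k^2n_0^2.$$
By the Paley–Zygmund inequality, $V\ge n_0/(16k)$ with probability at least $1/(512k^4)$.

The scalar Chernoff bound gives $\mathbb P(|J_0|>2n_0)\le e^{-n_0/3}$. Fact 3.5 gives
$$\mathbb P\Big(\Big\|\sum_{i\in J_0}b_ib_i^T\Big\|\ge12k^6\Big)\le m\,2^{-12k^5}.$$
These two probabilities sum to less than $1/(512k^4)$. We may therefore fix $J$, of size $N'\le2n_0$, whose Gram matrix $B=(\langle b_i,b_j\rangle)_{i,j\in J}$ satisfies
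$$\operatorname{tr}B\ge\frac{n_0}{16k},\qquad\|B\|\le12k^6,\qquad\operatorname{rank}B\le m',\qquad|B_{ij}|\le\mu\quad(i\ne j).$$
Its diagonal entries are at most $k$, so $N'\ge n_0/(16k^2)\ge s$. Also $N'\le4k^6m$.

*Lifting.* Take $\Lambda=k^7$ and $Z=(B-\operatorname{diag}B)/(2k)$. Then
$$\frac12I+\frac B{2k}\preceq I+Z\preceq\Lambda I.$$
The entries of $Z$ are bounded by $\mu$, and we have $\mu\ge1/N'$ and $\log N'\le\Lambda$. By (5.7),
$$\Lambda^{220}\mu^{1/3}N'\le k^{1550}\,m\max\{s^{-1/6},(m/N)^{1/6}\}\le s.$$
Theorem 4.4 now provides a pseudo-expectation on the coordinates in $J$. Extend it by setting $t_i=\zeta_i=0$ outside $J$.

Since $D_J^TD_J\succeq B$ and $\tilde{\mathbb E}[tt^T]\succeq0$,
$$\tilde{\mathbb E}\|Dt\|^2\ge\frac{\operatorname{tr}(B(I+Z))}{N'}-\frac{\|B\|}\Lambda\ge\frac{(\operatorname{tr}B)^2}{2kN'm'}-\frac{12}k\ge\frac{k^3}{1024}-\frac{12}k>k.$$
This contradicts the certificate. ∎

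## 6 Conclusion

When the number of columns exceeds the number of rows by a polynomial factor, no matrix has a low-degree sum-of-squares certificate of restricted isometry at nearly optimal sparsity. The same holds for the incoherence of every pair of bases with polynomially small mutual coherence. In these regimes, designing the matrices cannot make the near-optimal hypotheses for demixing verifiable by this hierarchy.

Two questions remain open. One is the exact certification exponent, which for $N=m^2$ lies between $1/2$ and $6/7$. The other is whether the coherence assumption can be removed when the redundancy is bounded.
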